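# A Short Proof of the Convergence of Optimistic Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Even-Dar and Mansour that greedy Q-learning, started from sufficiently large values, eventually follows a near-optimal policy. The original proof builds a second MDP from the state-action pairs that are executed infinitely often, and applies the convergence theorem of Q-learning to it. We need neither that MDP nor that theorem, and we never show that the Q-values converge. Instead we use one inequality for one sequence of real numbers, the error of the estimate at the current state. The initial values, the confidence and the accuracy are those of the original theorem.

## 1 Introduction

An agent in an unknown MDP has to try actions that may turn out to be poor. A simple way to make Q-learning [13] do so is to start every estimate very high and always act greedily. Even-Dar and Mansour [4, Theorem 4.6] proved that this works: with probability $1-\delta$, the resulting strategy is $(\epsilon+\xi)/(1-\gamma)$-optimal from some time on. Related guarantees hold when the model is known [1] or estimated [11], and when exploration bonuses are added [6, 3]. These concern other algorithms, and we know of no proof of the theorem besides the original.

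That proof has two parts. The first shows that the estimates never fall much below the optimal values. The second restricts the MDP to the pairs executed infinitely often, a set that depends on the entire trajectory. It then invokes the convergence theorem of Q-learning [13, 12] for the restricted MDP, and compares the optimal values of the two MDPs. More recent proofs of the convergence theorem [10, 2] could be substituted, but all of these steps would remain.

Our contribution is to replace the second part by a few lines. For a greedy action, the error of its Q-value equals the error of the state's value plus the sub-optimality of the action. The update rule makes this sum, in the limit superior, at most $\gamma$ times its first term. So the sum is asymptotically at most zero. Its first term is at least $-\epsilon$, so its second is eventually at most $\epsilon$.

The ingredients are known. The unrolled update and the lower bound on the estimates come from [4], and we only replace an induction by a supremum. Jin et al. [6] use the unrolled error to get both upper and lower bounds for Q-learning with bonuses. Yang, Yang and Du [15] bound the sub-optimality of an action by the error of its estimate in that setting. Contracting an asymptotic error bound by $\gamma$ is a standard idea in convergence proofs [12].

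We also prove the bound on the initialization time and the passage from actions to strategies, both of which are stated without proof in [4]. Beyond the Bellman equations, the proof quotes only Hoeffding's inequality and Lévy's zero-one law. We do not treat the second algorithm of [4], incremental Q-learning.

## 2 The Model

The MDP has finite sets $S$ of states and $A$ of actions, random rewards in $[0,R_{max}]$, and a discount factor $\gamma\in(0,1)$. Put $V_{max}=R_{max}/(1-\gamma)$. At time $t=0,1,\dots$ the agent executes $a_t$ in state $s_t$, receives $r_t$ and moves to $s_{t+1}$. The history up to and including $s_t$ is $F_t$.

As usual, we draw the randomness in advance. Each pair $(s,a)$ has its own i.i.d. sequence $(\rho_i,y_i)_{i\ge1}$ of rewards and next states, and its $i$th execution uses the $i$th term.

The expected discounted return of a policy $\pi$ from $s$ is $V^\pi(s)$. The optimal values lie in $[0,V_{max}]$ and satisfy the Bellman equations [9]
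$$Q^*(s,a)=E[\rho_1+\gamma V^*(y_1)],\qquad V^*(s)=\max_aQ^*(s,a).$$

**Definition 2.1** *The gap of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,V_{max}]$.*

Given $F_t$ and $a_t$, the mean of $V^*(s_t)-r_t-\gamma V^*(s_{t+1})$ is $\Delta(s_t,a_t)$. Telescoping gives the familiar performance difference identity (cf. [8]), valid for every strategy:
$$V^*(s_t)-E\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,F_t\Big]=E\Big[\sum_{k\ge0}\gamma^k\Delta(s_{t+k},a_{t+k})\,\Big|\,F_t\Big].\tag{1}$$

We make no connectivity assumption. Section 5 discusses the one made in [4].

## 3 Q-Learning

Let $V_t(s)=\max_aQ_t(s,a)$. If time $t$ is the $n$th execution of $(s_t,a_t)$, Q-learning sets
$$Q_{t+1}(s_t,a_t)=(1-\alpha_n)Q_t(s_t,a_t)+\alpha_n\big(r_t+\gamma V_t(s_{t+1})\big)$$
and leaves the other entries unchanged. Define
$$\beta_n=\prod_{j=1}^n(1-\alpha_j),\qquad \eta_{i,n}=\alpha_i\prod_{j=i+1}^n(1-\alpha_j),\qquad\text{so that}\quad\beta_n+\sum_{i=1}^n\eta_{i,n}=1.$$

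As in [4], the learning rate is $\alpha_n=n^{-\omega}$, and we allow any $\omega\in(0,1]$. The exception is $\alpha_1$, which is any number in $(0,1)$: the initial values of [4] divide by $\beta_T$, so they are undefined if $\alpha_1=1$.

Since $\sum\alpha_n=\infty$, we have $\beta_n\to0$. Also $\eta_{i,n}\le n^{-\omega}$ for all $i\le n$. This follows by induction on $n$, because $n^\omega-1\le(n-1)^\omega$ gives $(1-n^{-\omega})(n-1)^{-\omega}\le n^{-\omega}$.

Let $X_1,X_2,\dots$ be i.i.d. with mean zero and $|X_i|\le V_{max}$, and put $Z_n=\sum_{i=1}^n\eta_{i,n}X_i$. Following [4], an integer $T=T(\epsilon,\delta)$ is an *initialization time* if every such sequence satisfies $\Pr[\forall n\ge T:Z_n\le\epsilon]\ge1-\delta$.

**Lemma 3.1** *With probability 1, $Z_n\to0$. For $0<\epsilon\le V_{max}$ and $0<\delta\le1/2$, every integer*
$$T\ge c\Big(\frac{V_{max}^2}{\epsilon^2}\big(\ln(1/\delta)+\ln(V_{max}/\epsilon)\big)\Big)^{1/\omega}$$
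*is an initialization time, where $c$ depends only on $\omega$.*

**Proof:** Hoeffding's inequality [5] states that independent mean-zero variables with $|Y_i|\le b_i$ satisfy $\Pr[|\sum Y_i|>\epsilon]\le2\exp(-\epsilon^2/(2\sum b_i^2))$. Here $\sum_i\eta_{i,n}^2\le\max_i\eta_{i,n}\le n^{-\omega}$. With $K=4V_{max}^2/\epsilon^2$ and $T\ge1$,
$$\Pr[\exists n\ge T:|Z_n|>\epsilon]\le\sum_{n\ge T}2e^{-2n^\omega/K}\le2e^{-T^\omega/K}\int_0^\infty e^{-x^\omega/K}dx=CK^{1/\omega}e^{-T^\omega/K},$$
where $C=2\Gamma(1+1/\omega)$. For each $\epsilon>0$ this tends to zero as $T\to\infty$, which proves the first claim. It is at most $\delta$ once $T^\omega\ge K\ln(CK^{1/\omega}/\delta)$, which proves the second. **Q.E.D.**

## 4 Optimistic Q-Learning

Fix an initialization time $T=T((1-\gamma)\epsilon,\delta/|S||A|)$. Optimistic Q-learning starts every Q-value at $q=V_{max}/\beta_T$ and executes $a_t=\pi_t(s_t)$. Here $\pi_t$ is the greedy policy of $Q_t$, with ties broken in a fixed order. All Q-values stay in $[0,q]$, since $R_{max}+\gamma q\le q$.

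Write $D_t(s)=V_t(s)-V^*(s)$ for the error at state $s$. Suppose that $(s,a)$ has been executed $n$ times before time $t$, at times $t_1<\dots<t_n$. Unrolling the update gives
$$Q_t(s,a)-Q^*(s,a)=W_n(s,a)+\gamma\sum_{i=1}^n\eta_{i,n}D_{t_i}(s_{t_i+1}),\tag{2}$$
where
$$W_n(s,a)=\beta_nq+\sum_{i=1}^n\eta_{i,n}\big(\rho_i+\gamma V^*(y_i)\big)-Q^*(s,a).$$
The term $W_n(s,a)$ depends only on the samples of its own pair, so Lemma 3.1 controls it.

**Lemma 4.1** *With probability at least $1-\delta$, every pair satisfies $W_n(s,a)\to0$ and $W_n(s,a)\ge-(1-\gamma)\epsilon$ for all $n\ge0$.*

**Proof:** Take $X_i=Q^*(s,a)-\rho_i-\gamma V^*(y_i)$. Then $W_n=\beta_n(q-Q^*(s,a))-Z_n$, which tends to zero with probability 1. For $n\le T$ we have $W_n\ge\beta_nq-V_{max}\ge0$. Except with probability $\delta/|S||A|$, we have $W_n\ge-Z_n\ge-(1-\gamma)\epsilon$ for all $n\ge T$. Take a union bound over the pairs. **Q.E.D.**

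The next lemma is the main step, and it is deterministic. It applies (2) once to an optimal action and once to the executed action.

**Lemma 4.2** *On the event of Lemma 4.1, $\Delta(s_t,a_t)\le\epsilon$ for all sufficiently large $t$.*

**Proof:** Let $m=\sup_{t,s}\max\{0,-D_t(s)\}$, which is finite. For an optimal action $a^*$ at $s$, identity (2) gives
$$D_t(s)\ge Q_t(s,a^*)-Q^*(s,a^*)\ge-(1-\gamma)\epsilon-\gamma m.$$
Hence $m\le(1-\gamma)\epsilon+\gamma m$. So $m\le\epsilon$, that is, $D_t(s)\ge-\epsilon$ always.

Let $L=\limsup_tD_t(s_t)$, which is also finite. Step $t$ changes values only at $s_t$, so $D_t(s_{t+1})$ equals either $D_t(s_t)$ or $D_{t+1}(s_{t+1})$. Thus $\limsup_tD_t(s_{t+1})\le L$.

Now apply (2) to $(s_t,a_t)$. Since $a_t$ is greedy, the left side is $D_t(s_t)+\Delta(s_t,a_t)$. There are finitely many pairs, so the count $n$ of the current pair tends to infinity with $t$, and $W_n(s_t,a_t)\to0$. The total of the weights $\eta_{i,n}$ tends to 1, while the weight of any fixed number of initial terms tends to 0. Therefore
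$$\limsup_t\big(D_t(s_t)+\Delta(s_t,a_t)\big)\le\gamma L.\tag{3}$$

Since $\Delta\ge0$, (3) gives $L\le\gamma L$, so $L\le0$. Since $D_t\ge-\epsilon$, (3) then gives $\limsup_t\Delta(s_t,a_t)\le\epsilon$. The lemma follows because $\Delta$ takes finitely many values. **Q.E.D.**

It remains to add up the gaps. The strategy at time $t$ can mean the greedy policy $\pi_t$, or the algorithm itself as it continues to learn (the convention of [7]). The theorem covers both.

**Theorem 4.3** *Run optimistic Q-learning with $T=T((1-\gamma)\epsilon,\delta/|S||A|)$, and let $\xi>0$. With probability at least $1-\delta$ there is a time $T_\xi>T$ such that the following hold for all $t>T_\xi$.*

*(a) At every state $s$ that is visited infinitely often, and in particular at $s_t$,*
$$V^*(s)-V^{\pi_t}(s)\le\frac{\epsilon}{1-\gamma}.$$
*If each stationary deterministic policy can reach every state from every other, then $\|V^*-V^{\pi_t}\|_\infty\le\epsilon/(1-\gamma)$.*

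*(b) The return of the algorithm satisfies*
$$V^*(s_t)-E\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,F_t\Big]\le\frac{\epsilon+\xi}{1-\gamma}.$$

**Proof:** Let $G_j$ be the event that $\Delta(s_t,a_t)\le\epsilon$ for all $t\ge j$. By Lemmas 4.1 and 4.2, $\Pr[\bigcup_jG_j]\ge1-\delta$. So it suffices to prove both claims for large $t$, almost surely on each $G_j$.

(a) Let $S'$ be the set of states visited infinitely often. Take $t\ge j$ so large that every pair executed from time $t$ on is executed infinitely often. For $s\in S'$, the values at $s$ do not change before its next visit, so $\pi_t(s)$ is executed at that visit. Hence $(s,\pi_t(s))$ has gap at most $\epsilon$ and is executed infinitely often.

With probability 1, each possible successor of each pair occurs infinitely often among that pair's samples. So $\pi_t$, started in $S'$, stays in $S'$, and (1) applied to $\pi_t$ gives the bound. Under the reachability assumption, the nonempty closed set $S'$ is all of $S$.

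(b) For $t\ge j$, the right side of (1) is at most $\big(\epsilon+V_{max}(1-\Pr[G_j\mid F_t])\big)/(1-\gamma)$. Lévy's zero-one law [14, Chapter 14] states that $\Pr[G\mid F_t]\to\mathbf 1_G$ almost surely, for any event $G$ determined by the trajectory. So, almost surely on $G_j$, the numerator is eventually at most $\epsilon+\xi$. **Q.E.D.**

The same proof works for any sequence $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. It needs only that $\beta_n$, each $\eta_{i,n}$, and $Z_n$ tend to zero. The first two limits follow from $\sum\alpha_n=\infty$. For the third, $\sum\alpha_iX_i$ converges almost surely, since its terms are independent and centered with summable variances. Kronecker's lemma [14, Chapter 12] then gives $Z_n=\beta_n\sum_{i\le n}\alpha_iX_i/\beta_i\to0$.

## 5 An Example

In [4], near-optimality is defined in the norm $\|\cdot\|_\infty$, and every state is assumed reachable from every other. If this means reachable under every policy, Theorem 4.3(a) gives the bound in that norm. If it means reachable under some policy, or unichain in the sense of [9], the bound can fail at states that the algorithm does not keep visiting. The following example shows this, so the restriction in (a) is necessary. It is not used in the proof.

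Take two states and two actions $a,b$, with ties broken in favor of $a$.

- In state 1, action $a$ pays 1 and stays. Action $b$ pays 0, moves to state 2 with probability $p$, and otherwise stays.
- In state 2, action $a$ pays 0 and action $b$ pays 1. Both move to state 1.

Then $\Delta(1,b)=\Delta(2,a)=1$. Let $(\epsilon+\xi)/(1-\gamma)<1$ and $\delta<1$, and start in state 1. For $p=0$ the run is deterministic, so by Lemmas 4.1 and 4.2 it executes $b$ only a finite number $N$ of times.

For $p>0$ each state is reachable from the other, and every stationary policy has a single recurrent class. The initial values do not depend on $p$, so the same run occurs with probability $(1-p)^N$, which exceeds $\delta$ for small $p$. On that run state 2 is never visited. Hence $\pi_t(2)=a$ and $V^*(2)-V^{\pi_t}(2)\ge1$ for all $t$.
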